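\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\es}{\epsilon_N^*}

\begin{document}

\title{A Sharp Threshold for Computing Probabilistic Controlled Invariant Sets of Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when $N$-step probabilistic controlled invariant sets (PCISs) can be computed in high dimension, for linear systems with additive Gaussian noise and symmetric polytopic constraints. For each fixed horizon $N$, we identify a confidence level $\es$ at which the answer changes. It is defined by a scalar random walk problem, equals $1/2$ for $N=1$, and is of order $N^{-1/2}$. Suppose that the constraint set contains a PCIS of a fixed level between $1/2$ and $1$. At every fixed level below $\es$, a PCIS within a logarithmic dilation of the constraint set can be computed, in implicit form, in polynomial time. At every fixed level above $\es$, existence cannot be certified in polynomial time even within an almost polynomial dilation, unless NP has quasi-polynomial algorithms. The same threshold governs the relation to stability. Below it, a bound on the stationary variances yields a PCIS of the same size up to a logarithmic factor. Above it, the factor can be of order at least $\sqrt n$ in dimension $n$. Finally, for stable systems without control input, invariance with probability $\epsilon\le1/2$ over $O(\epsilon^{-2}\ln^2(1/\epsilon))$ steps implies robust invariance with a margin that does not depend on the dimension.
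\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Work}
Invariant sets turn a constraint on trajectories into a condition on the current state~\cite{Bertsekas72,Blanchini99}. For bounded disturbances, the relevant object is the robust controlled invariant set (RCIS). Under Gaussian noise no bounded RCIS exists. Gao, Johansson, and Xie~\cite{Gao21} proposed the $N$-step $\epsilon$-probabilistic controlled invariant set (PCIS), from every point of which the state can be kept in the same set for $N$ steps with probability $\epsilon$. They present it as a less conservative counterpart of the RCIS and compute it on a grid, at a cost exponential in the state dimension. They leave open how PCISs are related to stability.

This leads to the following question:
\begin{center}
\emph{At which levels $\epsilon$ can an $N$-step $\epsilon$-PCIS be computed in polynomial time, and at which levels is its size controlled by stochastic stability alone?}
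\end{center}
Three difficulties arise. (i) The guarantee must hold at the worst boundary point, about which the stationary distribution says little. (ii) Sublevel sets of a Lyapunov function may reach only a level close to $2^{-N}$, as shown in Section~\ref{sec:ex}. (iii) For $\epsilon<1/2$ the controller may give up most noise realizations, so lower bounds for robust control do not transfer directly.

\begin{table*}[t]
\centering
\caption{Closest results on the computation of invariant sets}
\label{tab}
\begin{tabular}{c|c|c|c}
\hline
 & System & Set & Result\\
\hline
This paper & Linear Gaussian & $N$-step PCIS & Threshold in $\epsilon$ between tractable and hard approximation\\
\hline
\cite{Gao21} & Markov controlled process & Finite- and infinite-horizon PCIS & Set iteration, with gridding for continuous spaces\\
\hline
\cite{Cannon09} & Linear stochastic & One-step probabilistic invariant set & Sufficient ellipsoidal conditions\\
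\hline
\cite{Vinod21} & Linear, log-concave noise & Stochastic reach set of a given tube & Convexity and open-loop inner approximation\\
\hline
\cite{Villanueva26} & Linear deterministic & Controlled invariant polytope & Exact verification is coNP-complete\\
\hline
\end{tabular}
\end{table*}

Table~\ref{tab} lists the closest work. The probability of staying in a given set is the value of a dynamic program~\cite{Abate08}. It is log-concave for linear systems with log-concave noise and convex constraints~\cite{Vinod21}. Ellipsoids that are invariant for one step with a given probability are constructed in~\cite{Cannon09}. Sets that contain the state with a given probability at each separate time are studied in~\cite{Kofman12} and related to robust invariant sets in~\cite{Hewing18}. Data-driven synthesis of $N$-step PCISs is considered in~\cite{Hashimoto26}. On the negative side, exact verification of controlled invariance is hard already without noise~\cite{Villanueva26}. As far as we know, these works do not determine how the approximability of the problem depends on $\epsilon$ and $N$.

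\subsection{Main Contributions and Organization}
We answer the question for linear systems with additive Gaussian noise and symmetric polytopic constraints. The horizon and the confidence levels are fixed, while the dimension $n$ and the number $m$ of constraints are arbitrary.

The first contribution is the threshold $\es$ (Definition~\ref{def:thr}). We prove that $\epsilon_1^*=1/2$ and that $\es$ is of order $N^{-1/2}$ (Theorem~\ref{thm:value}).

The second contribution is a dichotomy at exactly this level, for every $N$. If $\epsilon<\es$, one convex program converts a bound on the stationary variances into a PCIS, with a loss of $O(\ln(2mn))$ in size (Theorem~\ref{thm:below}). This succeeds whenever the constraint set contains a PCIS of a fixed level above $1/2$, whatever its shape and controller (Corollary~\ref{cor:easy}). If $\epsilon>\es$, the loss can be of order at least $\sqrt n$. Moreover, no polynomial-time algorithm achieves a loss of $2^{(\log n)^{1-\kappa}}$ for a fixed $\kappa>0$, unless NP has quasi-polynomial algorithms (Theorem~\ref{thm:above}).

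The third contribution is a finite-horizon counterpart of the relation in~\cite{Gao21} between infinite-horizon PCISs and RCISs. For stable systems without control input, a horizon of order $\epsilon^{-2}$, up to logarithms, already forces robust invariance (Theorem~\ref{thm:robust}).

We do not decide the case $\epsilon=\es$, and we do not obtain $\es$ in closed form for $N\ge2$.

Section~\ref{sec:pre} states the model and the problem. Section~\ref{sec:thr} introduces the threshold. Sections~\ref{sec:below} and~\ref{sec:above} treat the levels below and above it. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$. Probability and expectation are $\Pr$ and $\E$. The variables $g,g_1,g_2,\ldots$ are independent and standard normal, with distribution function $\Phi$. The support function of a set is $h_{\K}(p)=\sup_{x\in\K}p^\top x$.

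\section{System Description and Preliminaries}\label{sec:pre}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Dw_t,
\end{equation}
where $x_t\in\R^n$, the $w_t\in\R^d$ are independent standard Gaussian vectors, and $D$ has full column rank $d\ge1$. The constraint set is a bounded polytope
\[
\Q=\{x\mid |h_i^\top x|\le1,\ i=1,\ldots,m\}.
\]
The input is unrestricted. Symmetric input bounds can be included in $\Q$ by appending the previous input to the state.

\begin{definition}[$N$-step $\epsilon$-PCIS \cite{Gao21}]
A nonempty Borel set $\K$ is an $N$-step $\epsilon$-PCIS if, for every $x_0\in\K$, some Markov policy achieves $\Pr\{x_1,\ldots,x_N\in\K\}\ge\epsilon$.
\end{definition}

We measure stability by the largest stationary standard deviation of the constrained outputs under the best linear feedback:
\begin{equation}\label{eq:gamma}
\gamma=\inf_F\max_i\Big(\sum_{k\ge0}\|h_i^\top(A+BF)^kD\|^2\Big)^{1/2}.
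\end{equation}
It is finite exactly when some linear feedback keeps the state, started at the origin, bounded in mean square.

The computational problem allows a gap in both level and size.

\begin{problem}\label{prob}
Fix $N\ge1$, $1/2<\epsilon_0<1$, and $0<\epsilon\le\epsilon_0$. Let $\Gamma=\Gamma(m,n)\ge1$. Given rational $A,B,D,h_1,\ldots,h_m$, answer \emph{yes} if $\Q$ contains an $N$-step $\epsilon_0$-PCIS, and \emph{no} if $\Gamma\Q$ contains no $N$-step $\epsilon$-PCIS. Otherwise, either answer is allowed.
\end{problem}

We use four standard facts.
\begin{itemize}
\item[(F1)] Shifting a standard Gaussian vector by $a$ changes the probability of any event by at most $\|a\|$.
\item[(F2)] If $X$ is a linear image of a vector with log-concave density, then $y\mapsto\Pr\{X_k\le y_k\ \forall k\}$ is log-concave~\cite{Prekopa73}.
\item[(F3)] $\Pr\{g_1+\cdots+g_k\le0,\ 1\le k\le N\}=\binom{2N}{N}4^{-N}$. This is Sparre Andersen's formula~\cite[Ch.~XII]{Feller71}.
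\item[(F4)] The probability of staying in a Borel set for $N$ steps has the same supremum over Markov policies as over history-dependent policies~\cite[Ch.~8]{BS78}.
\end{itemize}

\section{The Critical Confidence Level}\label{sec:thr}
In this section, we define the threshold and describe the scalar problem on each side of it.

A \emph{profile} is a vector $\sigma=(\sigma_1,\ldots,\sigma_L)\ge0$ of any length $L\ge1$. Its walk is $S_k=\sigma_1g_1+\cdots+\sigma_kg_k$. A \emph{barrier} is a vector $b=(b_0,\ldots,b_L)$. For $0\le j<L$, let
\[
\pi_j=\Pr\{S_k-S_j\le b_k-b_j,\ j<k\le\min(j+N,L)\}.
\]
This is the probability that the walk, restarted on the barrier at time $j$, does not cross it in the next $N$ steps. We call $\min_j\pi_j$ the \emph{level} of $b$. Restricting $\sigma$ and $b$ to a time interval cannot lower the level, and scaling both by a positive number leaves it unchanged.

\begin{definition}[Critical level]\label{def:thr}
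\[
\es=\inf_{\sigma}\ \sup_{b:\,b_L\le b_0}\ \min_{0\le j<L}\pi_j .
\]
\end{definition}

Thus $\es$ is the best level that can be guaranteed, for every profile, by a barrier that makes no net rise.

\begin{theorem}\label{thm:value}
We have $\epsilon_1^*=1/2$, and for all $N\ge1$,
\[
\frac1{200\sqrt N}\le\es\le\binom{2N}{N}4^{-N}<\frac1{\sqrt{\pi N}}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Barriers are relevant because every bounded PCIS produces them.

\begin{lemma}\label{lem:barrier}
Let $\K$ be a bounded $N$-step $\epsilon$-PCIS. Suppose that $p_{j-1}=A^\top p_j$ and $B^\top p_j=0$ for $1\le j\le L$. Then $b_j=h_\K(p_j)$ is a barrier of level at least $\epsilon$ for the profile $\sigma_j=\|D^\top p_j\|$.
\end{lemma}
\begin{IEEEproof}
Take $x_0\in\K$ with $p_j^\top x_0\ge b_j-\kappa$. Under any policy,
\[
p_{j+k}^\top x_k=p_j^\top x_0+\sum_{i=1}^kp_{j+i}^\top Dw_{i-1}.
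\]
The left side is at most $b_{j+k}$ when $x_k\in\K$. Letting $\kappa\downarrow0$ gives $\pi_j\ge\epsilon$.
\end{IEEEproof}

The barrier in Definition~\ref{def:thr} may depend on the entire profile. The next lemma replaces it by a time-invariant rule with a bounded look-ahead. This is what allows it to be used in a set.

\begin{lemma}\label{lem:rule}
Let $0<\epsilon<\es$. There are $M\ge N$, $R>0$, and a function $\varphi:[0,\infty)^M\to[0,\infty)$ such that:
\begin{itemize}
\item[(i)] $\varphi(0)=0$ and $|\varphi(\sigma)-\varphi(\sigma')|\le R\|\sigma-\sigma'\|_1$;
\item[(ii)] for every profile of length $M+N$, the numbers $b_k=\varphi(\sigma_{k+1},\ldots,\sigma_{k+M})$ satisfy
\[
\Pr\{S_k\le b_k-b_0,\ 1\le k\le N\}\ge\epsilon.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose $\eta>0$ with $\epsilon+3\eta<\es$, and $R$ with $\Pr\{\max_{i\le N}|g_i|>R\}\le\eta$. Let $\hat S$ be the walk in which each $g_i$ is conditioned on $|g_i|\le R$. This changes the probability of an event involving at most $N$ increments by at most $\eta$.

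Define $\psi$ by induction on the length of the profile, with $\psi=0$ for the empty profile. Let $\psi(\sigma_1,\ldots,\sigma_L)$ be the largest $y$ for which the event
\[
y+\hat S_k\le\psi(\sigma_{k+1},\ldots,\sigma_L),\quad1\le k\le\min(N,L),
\]
has probability at least $\epsilon+2\eta$. By induction, $\psi$ vanishes at zero and is $R$-Lipschitz in $\|\cdot\|_1$. Every profile has a barrier of level at least $\epsilon+3\eta$ with $b_L=0\le b_0$. Backward induction gives $b_j\le\psi(\sigma_{j+1},\ldots,\sigma_L)$ for this barrier. Hence $\psi\ge0$.

Take $M\ge\max\{N,N^{3/2}R/\eta\}$ and set
\[
\varphi(\sigma_1,\ldots,\sigma_M)=\frac1M\sum_{L=1}^M\psi(\sigma_1,\ldots,\sigma_L).
\]
Then (i) holds. For (ii), put $b_k^L=\psi(\sigma_{k+1},\ldots,\sigma_L)$, which is zero for $k\ge L$. Since $\psi\ge0$, we have $b_k\ge M^{-1}\sum_{L=1}^Mb_k^L$, with equality for $k=0$. Let $s_k=\sigma_1+\cdots+\sigma_k$. For every $L\le M$, the event
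\[
\hat S_k\le b_k^L-b_0^L+Rs_k\mathbf 1_{\{L<N\}},\quad1\le k\le N,
\]
has probability at least $\epsilon+2\eta$. Here the last term covers the steps after time $L$. Averaging the right sides over $L$ and applying (F2) gives
\[
\Pr\{\hat S_k\le b_k-b_0+(NR/M)s_k,\ k\le N\}\ge\epsilon+2\eta.
\]
Returning to $S$ costs at most $\eta$. Removing the term $(NR/M)s_k$ shifts each $g_i$ by $NR/M$, which costs at most $\eta$ by (F1).
\end{IEEEproof}

\begin{lemma}\label{lem:cost}
Let $\es<\epsilon<1$. There are a rational profile $\sigma^*$ with $\|\sigma^*\|_1=1$ and a number $z_0>0$ such that every barrier of level at least $\epsilon$ for $\sigma^*$ has $b_L-b_0\ge z_0$.
\end{lemma}
\begin{IEEEproof}
For some $\eta>0$ and some profile, every barrier with $b_L\le b_0$ has level at most $\epsilon-2\eta$. This profile is nonzero. A small relative change of its entries changes the law of the walk little in total variation. Thus there is a rational $\sigma^*$ with $\|\sigma^*\|_1=1$ for which the same holds with $\epsilon-\eta$.

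Let $b$ have level at least $\epsilon$, so that $z=b_L-b_0>0$. The barrier $b_k-z(\sigma_1^*+\cdots+\sigma_k^*)$ makes no net rise, and its level is at least $\epsilon-z\sqrt N$ by (F1). Hence $z\ge\eta/\sqrt N$.
\end{IEEEproof}

\section{PCIS Computation Below the Critical Level}\label{sec:below}
Fix $0<\epsilon<\es$ and $\eta>0$ with $\epsilon+3\eta<\es$. Let $\varphi,M,R$ be given by Lemma~\ref{lem:rule} at the level $\epsilon+3\eta$. Put $J=M+N$, and fix $\beta>0$ with
\begin{equation}\label{eq:beta}
J\beta\le1/2,\qquad4N\beta(2+3R\sqrt M)\le\eta.
\end{equation}
These objects depend only on $N$ and $\epsilon$. We first construct an invariant set for a shift register and then transfer it to~\eqref{eq:sys}.

\subsection{An invariant set for a shift register}
Consider a register $\mathbf e_t=(e_t,\ldots,e_{t-T+1})$ whose new entries are independent standard Gaussian vectors in $\R^d$. It has $\nu$ outputs
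\[
y_i(\mathbf e_t)=\sum_{k=0}^{T-1}a_{i,k}^\top e_{t-k},\qquad\sum_k\|a_{i,k}\|^2\le1.
\]
Set $a_{i,k}=0$ for other $k$, and $\bar T=T+J$.

A \emph{term} $\alpha$ consists of an output $i$, a sign, and an integer deadline $t_\alpha$. It is \emph{active} at time $t$ if $t_\alpha-\bar T<t\le t_\alpha$. Define
\begin{align*}
c_\alpha(s)&=\pm\beta a_{i,t_\alpha-s},\\
\lambda_\alpha(s)&=\frac1{\bar T}+\frac1\beta\sum_{l=0}^{J-1}\|c_\alpha(s+l)\|^2,\\
Z_\alpha(t)&=\exp\sum_{s=t_\alpha-\bar T+2}^{t}\big(c_\alpha(s)^\top e_s-\lambda_\alpha(s)\big).
\end{align*}
With sums taken over the terms active at time $t$, let
\begin{align}
V(t)&=\sum_\alpha Z_\alpha(t),\qquad\sigma_l(t)=\Big\|\sum_\alpha Z_\alpha(t)c_\alpha(t+l)\Big\|,\nonumber\\
W(t)&=V(t)-\varphi(\sigma_1(t),\ldots,\sigma_M(t)).\label{eq:W}
\end{align}
Then $W(t)$ is a continuous, time-invariant function of $\mathbf e_t$. The function $V$ is an exponential potential of the kind used in balancing games~\cite{Spencer77}. The numbers $\sigma_l(t)$ forecast the standard deviations of its next increments, and $\varphi$ moves the boundary of the set according to this forecast.

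\begin{proposition}\label{prop:reg}
The set $\mathbb S=\{\mathbf e\mid W\le8\nu\bar T\}$ is closed and contains the origin. From each of its points, the register stays in $\mathbb S$ for $N$ steps with probability at least $\epsilon+2\eta$. On $\mathbb S$,
\begin{equation}\label{eq:out}
|y_i|\le\Theta:=\big(2+\ln(16\nu\bar T)\big)/\beta,\quad i=1,\ldots,\nu.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Computation algorithm}
We parametrize the closed loop by a finite impulse response, as is done for RCISs in~\cite{Rakovic07}. Slow modes would make this response long. We therefore also allow a small fictitious input through $D$, which will be paid for in probability. The unknowns are matrices $G_k,U_k$ and scalars $f_1,\ldots,f_T$, subject to
\begin{equation}\label{eq:fir}
\begin{aligned}
&G_0=D,\qquad G_T=0,\\
&G_{k+1}=AG_k+BU_k+f_{k+1}D,\quad0\le k<T.
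\end{aligned}
\end{equation}
Given $\bar\gamma>0$ and $0<\delta\le1$, we minimize
\begin{equation}\label{eq:obj}
\max\Bigg\{\max_i\frac{(\sum_k\|G_k^\top h_i\|^2)^{1/2}}{2\bar\gamma},\ \frac{(\sum_{k=1}^Tf_k^2)^{1/2}}\delta\Bigg\}.
\end{equation}

\begin{lemma}\label{lem:fir}
If $\gamma\le\bar\gamma$ and $T=n\lceil100n^2/\delta^4\rceil$, then \eqref{eq:fir} has a solution at which \eqref{eq:obj} is at most $1$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Take this $T$, together with $\nu=m+d$ and $\delta=\delta_0/(mn)$. Then $\Theta\le C_1\ln(2mn/\delta_0)$ with $C_1=C_1(N,\epsilon)$. Since $d\le n$, we can fix a rational $\delta_0=\delta_0(N,\epsilon)\in(0,1]$ such that, for all $m,n,d$,
\begin{equation}\label{eq:delta}
2\delta\sqrt d\,\Theta\le\eta/N.
\end{equation}

\begin{algorithm}[H]
\caption{$N$-step $\epsilon$-PCIS for $\epsilon<\es$}
\begin{algorithmic}[1]
\State Given $\bar\gamma$, minimize \eqref{eq:obj} subject to \eqref{eq:fir}, to within a factor $2$. Report failure if \eqref{eq:fir} is infeasible or the value found exceeds $2$.
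\State Form $W$ from the $m$ outputs $h_i^\top\sum_kG_ke_{t-k}/(4\bar\gamma)$ and the $d$ coordinates of $\sum_kf_{k+1}e_{t-k}/(2\delta)$.
\State Return $\K=\{\sum_{k=0}^{T-1}G_ke_{-k}\mid\mathbf e_0\in\mathbb S\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:below}
Fix $N$ and $0<\epsilon<\es$. For rational data, Algorithm~1 runs in polynomial time. It does not fail if $\gamma\le\bar\gamma$. Whenever it returns a set $\K$, this set is an $N$-step $\epsilon$-PCIS and
\[
\K\subseteq C\bar\gamma\ln(2mn)\,\Q,
\]
where $C$ depends only on $N$ and $\epsilon$.
\end{theorem}
\begin{IEEEproof}
Step 1 minimizes a maximum of $m+1$ Euclidean norms over a rational affine space of polynomial dimension. The corresponding least-squares problem determines the optimal value within a factor $\sqrt{m+1}$ and provides an initial ellipsoid for the vectors inside the norms. The ellipsoid method~\cite{GLS88} then reaches a factor $2$ in polynomial time. By Lemma~\ref{lem:fir}, there is no failure if $\gamma\le\bar\gamma$.

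The outputs in Step 2 are normalized as required in Proposition~\ref{prop:reg}. Thus $\K\subseteq4\bar\gamma\Theta\Q$. The set $\K$ is nonempty and is a countable union of compact sets, hence Borel.

Given $x_0\in\K$, choose $\mathbf e_0\in\mathbb S$ representing it, and apply
\[
u_t=\sum_kU_ke_{t-k},\qquad e_{t+1}=w_t-\sum_kf_{k+1}e_{t-k}.
\]
This is a history-dependent policy, because $w_t$ can be recovered from $x_t,u_t,x_{t+1}$. By \eqref{eq:fir} and induction, $x_t=\sum_kG_ke_{t-k}$. While $\mathbf e_t\in\mathbb S$, \eqref{eq:out} and \eqref{eq:delta} show that $e_{t+1}$ is a standard Gaussian vector shifted by at most $\eta/N$. By (F1), the register can be coupled with the one in Proposition~\ref{prop:reg}, up to time $N$ or the first exit, with probability of disagreement at most $\eta$. Hence $x_1,\ldots,x_N\in\K$ with probability at least $\epsilon+\eta$. By (F4), some Markov policy achieves $\epsilon$.
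\end{IEEEproof}

\begin{remark}
The set $\K$ is described implicitly, as a linear image of a sublevel set of $W$. It need not be the largest PCIS. The function $\varphi$ can be evaluated with error $\kappa\|\sigma\|_1$ in time polynomial in $1/\kappa$: on an equiprobable grid for the truncated Gaussians, its defining quantiles become order statistics. The constant $C$ and the degree of the running time are large, and we have not tried to optimize them.
\end{remark}

The next lemma goes in the opposite direction, from invariance to stability.

\begin{lemma}\label{lem:nec}
If $\Q$ contains an $N$-step $\epsilon_0$-PCIS with $\epsilon_0>1/2$, then $\gamma\le\sqrt2/(2\epsilon_0-1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{corollary}\label{cor:easy}
If $\epsilon<\es$, Problem~\ref{prob} is solvable in polynomial time with $\Gamma=C\ln(2mn)$, where $C=C(N,\epsilon,\epsilon_0)$. Every answer \emph{yes} comes with an $N$-step $\epsilon$-PCIS in $\Gamma\Q$.
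\end{corollary}
\begin{IEEEproof}
Run Algorithm~1 with a fixed rational $\bar\gamma\ge\sqrt2/(2\epsilon_0-1)$, and answer \emph{yes} unless it fails. Apply Lemma~\ref{lem:nec} and Theorem~\ref{thm:below}.
\end{IEEEproof}

\section{Invariance Above the Critical Level}\label{sec:above}
\subsection{Size and computational hardness}
We now show that Theorem~\ref{thm:below} and Corollary~\ref{cor:easy} both stop at $\es$. We use the following result of Bhaskara and Vijayaraghavan on the longest vector problem. Let QP denote deterministic quasi-polynomial time, and let $\|H\|_{\infty\to4}=\max_{\|y\|_\infty\le1}\|Hy\|_4$.

\begin{lemma}[\cite{BV11}]\label{lem:bv}
Let $0<\kappa<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\|H\|_{\infty\to4}$ within a factor $2^{(\log s)^{1-\kappa}}$, where $s$ is the size of the matrix $H$.
\end{lemma}

\begin{theorem}\label{thm:above}
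Fix $N$ and $\es<\epsilon<1$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for infinitely many $n$, some system with $B=0$, $m=n+1$, and $\gamma=1$ has no $N$-step $\epsilon$-PCIS in $\Gamma\Q$ for any $0<\Gamma<c\sqrt n$.
\item[(ii)] Let $\epsilon_0$ be as in Problem~\ref{prob}, and let $0<\kappa<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, Problem~\ref{prob} with $\Gamma=2^{(\log n)^{1-\kappa}}$ is not solvable in polynomial time, even for $m\le2n$.
\end{itemize}
Both statements hold with scalar noise and nilpotent $A$.
\end{theorem}
\begin{IEEEproof}
Take $\sigma^*$, of length $L$, and $z_0$ from Lemma~\ref{lem:cost}. Suppose that the state contains a scalar register $\xi\in\R^\ell$, $\ell\ge rL$, with
\[
\xi_i^+=\xi_{i+1}\ (i<\ell),\qquad\xi_\ell^+=\omega w,
\]
where $\omega>0$. Define $y(\xi)\in\R^r$ by $y_l=\sum_{j=1}^L\sigma_j^*\xi_{(l-1)L+j}$. We claim that every bounded $N$-step $\epsilon$-PCIS satisfies
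\begin{equation}\label{eq:l1}
\sup_{x\in\K}q^\top y(\xi)\ge z_0\omega\|q\|_1,\quad\forall q\in\R^r.
\end{equation}
Write $q^\top y=\sum_ia_i\xi_i$, and apply Lemma~\ref{lem:barrier} with $p_j^\top x=\sum_{i\le j}a_i\xi_{i+\ell-j}$ for $0\le j\le\ell$. Then $b_0=0$, and $b_\ell$ is the left side of \eqref{eq:l1}. The profile consists of the blocks $\omega|q_l|\sigma^*$, followed by zeros. A barrier of positive level cannot fall at a step of zero variance. By Lemma~\ref{lem:cost}, it rises by at least $z_0\omega|q_l|$ over block $l$. This proves \eqref{eq:l1}.

(i) Let the register be the entire state, with $n=\ell=rL$ and $\omega=1$. Let $\Q$ be given by $\|\xi\|_\infty\le1$ and $|\sum_ly_l|\le\sqrt r$. Since $\|\sigma^*\|\le1$, we have $\gamma=1$. By \eqref{eq:l1}, a PCIS in $\Gamma\Q$ requires $\Gamma\ge z_0\sqrt r$.

(ii) Let $H\in\R^{s\times r}$ be rational. We first approximate the unit ball of $\|\cdot\|_4$ by a projection of a symmetric polytope. In polynomial time one can construct $P\in\{\pm1\}^{s'\times s}$, $s'\ge s$, such that the entries of a uniformly random row are four-wise independent uniform signs~\cite{ABI86}. The second and fourth moments and H\"older's inequality give
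\[
\|v\|/\sqrt3\le\|Pv\|_1/s'\le\|v\|.
\]
Hence the zonotope $\mathcal Z=P^\top[-1,1]^{s'}/s'$ lies between the Euclidean balls of radii $1/2$ and $1$. Let $\mathcal T=\{1,2,4,\ldots,2^{\lceil\log_2s\rceil}\}$ and
\[
\mathcal C=\bigcap_{t\in\mathcal T}\big(2t\mathcal Z+t^{-1}[-1,1]^s\big).
\]
If $\|v\|_4\le1$, the entries of $v$ that exceed $1/t$ in modulus have Euclidean norm at most $t$. Thus $v\in\mathcal C$. Conversely, if $v\in\mathcal C$, then $\|v\|_\infty\le3$, and for each $t\in\mathcal T$ at most $4t^4$ entries exceed $2/t$ in modulus. Summing over these dyadic ranges gives $\|v\|_4\le C_2(\ln2s)^{1/4}$, with $C_2$ absolute.

Take $\ell=rL+1$ and a rational $\omega>0$ with $\Pr\{|\omega g|\le1\}^N\ge\epsilon_0$. Add states $\zeta_t\in\R^{s'}$, $t\in\mathcal T$, whose next values are the control inputs. Let $\Q$ be given by $\|\xi\|_\infty\le1$ and
\[
\|\zeta_t\|_\infty\le1,\quad t\big\|Hy(\xi)-2tP^\top\zeta_t/s'\big\|_\infty\le1,\quad t\in\mathcal T.
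\]
Then $m\le2n$, and $Hy(\xi)\in\mathcal C$ on $\Q$.

Suppose that $\|H\|_{\infty\to4}\le1$. The vector $y(\xi)$ does not involve $\xi_\ell$. So at any state in $\Q$, the controller already knows $y(\xi^+)$, and $\|y(\xi^+)\|_\infty\le1$. Hence $Hy(\xi^+)\in\mathcal C$, and the controller can choose the least-norm input satisfying the displayed constraints. The next state is in $\Q$ whenever $|\omega w|\le1$. Thus $\Q$ itself is an $N$-step $\epsilon_0$-PCIS.

Suppose instead that $\Gamma\Q$ contains an $N$-step $\epsilon$-PCIS. Apply \eqref{eq:l1} with $q=H^\top v$ and maximize over $\|v\|_{4/3}\le1$. By duality,
\[
\|H\|_{\infty\to4}\le C_2\Gamma(\ln2s)^{1/4}/(z_0\omega).
\]
An algorithm for Problem~\ref{prob}, applied to dyadic rescalings of $H$, therefore approximates $\|H\|_{\infty\to4}$ within $O(\Gamma(\ln2s)^{1/4})$. Only polynomially many rescalings are needed, since the norm lies between $\max|H_{ij}|$ and $\sum|H_{ij}|$. As $n$ is polynomial in the size of $H$, Lemma~\ref{lem:bv} with $\kappa/2$ completes the proof.
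\end{IEEEproof}

\subsection{Relation to robust invariance}
Inequality \eqref{eq:l1} is a worst-case bound, although the noise is random. Slightly further above the threshold, such a bound holds for every stable linear closed loop.

\begin{theorem}\label{thm:robust}
For each $0<\epsilon\le1/2$, there are $r(\epsilon)>0$ and $N_0=O(\epsilon^{-2}\ln^2(1/\epsilon))$ with the following property. Let $B=0$ and let $A$ be Schur stable. If $\Q$ contains an $N$-step $\epsilon$-PCIS with $N\ge N_0$, then $\Q$ contains a nonempty set that is robustly invariant for all disturbances with $\|w\|\le r(\epsilon)$.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
Neither $r(\epsilon)$ nor $N_0$ depends on the system or its dimension. The proof applies to every compact convex $\Q$ with $\Q=-\Q$. Example 2 below shows that $N_0$ is optimal up to the logarithmic factor.
\end{remark}

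\section{Examples}\label{sec:ex}
\subsection{Example 1: Lyapunov sublevel sets}
Let $A$ be $\rho$ times the cyclic shift on $\R^n$, with $n\ge N$ and $0<\rho<1$. Let $B=0$, let $D$ be the first unit vector, and let $\Q=[-1,1]^n$. Then $\|x\|^2$ is a Lyapunov function and $\gamma=(1-\rho^{2n})^{-1/2}$.

Fix $\Gamma$, and consider a centered Euclidean ball in $\Gamma\gamma\Q$. In Lemma~\ref{lem:barrier} with $L=N$, a suitable $p_N$ produces any prescribed profile. Since $(1-\rho)\gamma\to0$, the increments of the barrier tend to zero as $\rho\uparrow1$. For a constant barrier and $\sigma_j=\lambda^j$, we have $\pi_0\to2^{-N}$ as $\lambda\to\infty$. Hence all these balls have level at most $2^{-N}+o(1)$ as $\rho\uparrow1$.

In contrast, Theorems~\ref{thm:value} and~\ref{thm:below} give every level below $1/(200\sqrt N)$, with $\Gamma$ independent of $\rho$. The term $\varphi$ in \eqref{eq:W} compensates for such increasing profiles.

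\subsection{Example 2: A moving average}
Let the state consist of the last $n$ values of a scalar noise, and let $\Q$ be given by $\|x\|_\infty\le1$ and $|\sum_ix_i|\le\sqrt n$. Then $\gamma=1$. For fixed $N$ and $\epsilon$, the dilation of $\Q$ needed to contain an $N$-step $\epsilon$-PCIS is
\[
\begin{cases}
O(\ln n),&\text{if }\epsilon<\es,\\
\Theta(\sqrt n),&\text{if }\binom{2N}N4^{-N}<\epsilon<1.
\end{cases}
\]
The first line is Theorem~\ref{thm:below}. The lower bound in the second follows from Lemma~\ref{lem:barrier} and \eqref{eq:flat} in Appendix A. The upper bound follows by taking a cube of constant side length.

A robustly invariant set for $|w|\le r$ needs a dilation of at least $r\sqrt n$. Hence the conclusion of Theorem~\ref{thm:robust} fails for every $r>0$ when $N<(200\epsilon)^{-2}$.

\section{Conclusion}\label{sec:con}
We located, for each fixed horizon, the confidence level at which probabilistic invariance changes character for linear Gaussian systems with symmetric polytopic constraints. Below $\es$, variance bounds yield a PCIS in polynomial time with a logarithmic loss. Above $\es$, they can lose a polynomial factor, and approximation is hard unless $\mathrm{NP}\subseteq\mathrm{QP}$. Since $\es\le1/2$, the levels used in safety applications lie on the hard side. Efficient methods with comparable guarantees at those levels must use further structure.

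Two questions remain. We conjecture that the constant profile is the worst one, so that $\es=\binom{2N}N4^{-N}$. We also do not know whether Theorem~\ref{thm:robust} extends to systems with control inputs.

\section*{Appendix A. Proof of Theorem~\ref{thm:value}}
\emph{Upper bound.} Let $\binom{2N}N4^{-N}<\epsilon<1$, and let $\sigma=(1,\ldots,1)$ have length $L\ge N$. By (F3), there is $z>0$ with $\Pr\{S_k\le zk,\ k\le N\}<\epsilon$. Let $b$ have level at least $\epsilon$. Then every $j\le L-N$ admits some $k\in(j,j+N]$ with $b_k-b_j>z(k-j)$. Starting from $0$ and iterating, we reach some $j>L-N$ with $b_j-b_0\ge zj$. If $j<L$, then $\Pr\{S_L-S_j\le b_L-b_j\}\ge\epsilon$. Therefore
\begin{equation}\label{eq:flat}
b_L-b_0\ge z(L-N)-\sqrt N\,|\Phi^{-1}(\epsilon)|.
\end{equation}
This is positive for large $L$, which proves the upper bound. The last inequality in the theorem is Wallis' estimate. For $N=1$, the barrier $b=0$ has level at least $1/2$, so $\epsilon_1^*=1/2$.

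\emph{Lower bound for one block.} Put $\theta=1/(50\sqrt N)$ and assume $L\le N$. We construct a barrier with
\begin{equation}\label{eq:block}
b_0=b_L=0,\qquad\pi_0\ge1/4,\qquad\pi_j\ge\theta\ \ \forall j.
\end{equation}
If $\sigma=0$, take $b=0$. Otherwise, let $\tau=\|\sigma\|$ and $u_L=\mathbf 1_{(-\infty,0]}$. Define backward
\[
v_j(x)=\E\,u_{j+1}(x+\sigma_{j+1}g),\quad0\le j<L,
\]
where, for $1\le j<L$,
\[
b_j=\max\{x\mid v_j(x)\ge\theta\},\qquad u_j=v_j\mathbf 1_{(-\infty,b_j]}.
\]
Thus $v_j(x)$ is the probability of not crossing the remaining barrier from position $x$ at time $j$. It is nonincreasing and left-continuous, with limits $1$ and $0$. In particular, $\pi_j=v_j(b_j)\ge\theta$ for $j\ge1$. It remains to prove $v_0(0)\ge1/4$.

Let
\[
\mu_j=\int_{b_j}^\infty v_j\,dx,\qquad I_j=\int_{-\infty}^{b_j}(2\theta-u_j)_+\,dx,
\]
so that $I_L=0$. We claim that
\begin{equation}\label{eq:amort}
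\mu_j+I_j\le I_{j+1}+4\theta\sigma_{j+1},\quad1\le j<L.
\end{equation}
Write $s=\sigma_{j+1}$. If $s=0$, then $\mu_j=0$ and $I_j=I_{j+1}$. Otherwise, split the two integrals on the left at $c=b_{j+1}+s$.

On $x\le c$, both integrands are at most $(2\theta-v_j)_+$, since $v_j<\theta$ beyond $b_j$. By Jensen's inequality, their total contribution is at most
\begin{align*}
&\int_{-\infty}^c\E\big(2\theta-u_{j+1}(x+sg)\big)_+dx\\
&\quad\le I_{j+1}+2\theta s\,\E(1+g)_+\le I_{j+1}+2.2\,\theta s.
\end{align*}
On $x\ge c$ we have $v_j'\le-v_j/s$, because $v_j$ is a superposition of Gaussian densities of variance $s^2$ centered at points not exceeding $b_{j+1}$. This region therefore contributes at most $\theta s$ to $\mu_j$. It contributes at most $\theta s\ln2$ to $I_j$, since its part where $\theta\le v_j<2\theta$ has length at most $s\ln2$. This proves \eqref{eq:amort}.

Without the truncations at $b_1,\ldots,b_{L-1}$, the recursion would end in $\Phi(-x/\tau)\ge v_0(x)$. Convolution preserves integrals, so \eqref{eq:amort} gives
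\[
\int\big(\Phi(-x/\tau)-v_0(x)\big)dx=\sum_j\mu_j\le4\theta\sqrt N\tau=0.08\,\tau.
\]
If $v_0(0)<1/4$, then, with $a=\Phi^{-1}(3/4)$, the left side is at least
\[
\tau\int_0^a\big(\Phi(-x)-\tfrac14\big)dx=\tau\big(\Phi'(0)-\Phi'(a)\big)>0.081\,\tau.
\]
This contradiction proves \eqref{eq:block}.

\emph{General profiles.} Cut the profile into blocks of length $N$, the last possibly shorter, and concatenate their barriers. A walk started on the barrier finishes its current block without crossing with probability at least $\theta$. It then lies at or below $0$, so it finishes the next block, if any, with conditional probability at least $1/4$. These two blocks cover the $N$-step window. The level is therefore at least $\theta/4$.

\section*{Appendix B. Proof of Proposition~\ref{prop:reg}}
For every term, $\sum_s\|c_\alpha(s)\|^2\le\beta^2$. Lemma~\ref{lem:rule}(i) and \eqref{eq:beta} give $0\le\varphi\le R\sqrt M\beta V\le V/2$ in \eqref{eq:W}. Hence
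\[
V/2\le W\le V.
\]
There are $2\nu\bar T$ active terms, each at most $1$ at the origin, so $0\in\mathbb S$. Closedness follows from continuity. Over the lifetime of a term, the $\lambda_\alpha(s)$ sum to at most $1+J\beta\le2$. The terms whose deadline is the current time thus give $\exp(\beta|y_i|-2)\le V\le16\nu\bar T$ on $\mathbb S$. This is \eqref{eq:out}.

Fix $\mathbf e_0\in\mathbb S$ and $1\le k\le N$. From now on, sums over $\alpha$ range over the terms active at time $0$. The formula for $Z_\alpha$ is used also after the deadline. A term that becomes active after time $0$ has $c_\alpha(s)=0$ for $s\le J$. A term that has expired by time $k$ has $c_\alpha(s)=0$ for $s>k$. Therefore, for $1\le l\le M$,
\begin{equation}\label{eq:terms}
\begin{aligned}
V(k)&\le\sum_\alpha Z_\alpha(k)+2\nu k,\\
\sigma_l(k)&=\Big\|\sum_\alpha Z_\alpha(k)c_\alpha(k+l)\Big\|.
\end{aligned}
\end{equation}
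Write $Z_\alpha(k)=z_\alpha\exp(X_\alpha-\Lambda_\alpha)$, where $z_\alpha=Z_\alpha(0)$,
\[
X_\alpha=\sum_{s=1}^kc_\alpha(s)^\top e_s,\qquad\Lambda_\alpha=\sum_{s=1}^k\lambda_\alpha(s).
\]
Put $v_\alpha=\sum_{s=1}^J\|c_\alpha(s)\|^2\le\beta^2$. From the definition of $\lambda_\alpha$, \eqref{eq:beta}, and $\bar T\ge2N$,
\begin{equation}\label{eq:Lam}
k/\bar T\le\Lambda_\alpha\le1,\qquad v_\alpha\le\beta\Lambda_\alpha.
\end{equation}
Let $\rho_\alpha=\exp(X_\alpha)-1-X_\alpha\ge0$. Then $\E|X_\alpha|\le\sqrt{v_\alpha}$ and $\E\rho_\alpha\le v_\alpha$. Since $0\le\Lambda_\alpha\le1$,
\begin{align}
Z_\alpha(k)/z_\alpha&\le1+X_\alpha-\Lambda_\alpha/2+\Lambda_\alpha|X_\alpha|+\rho_\alpha,\label{eq:t1}\\
|Z_\alpha(k)/z_\alpha-1|&\le|X_\alpha|+\rho_\alpha+\Lambda_\alpha.\label{eq:t2}
\end{align}

As $k$ varies, $S_k=\sum_\alpha z_\alpha X_\alpha$ is a Gaussian walk with the deterministic profile
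\[
\sigma_s=\Big\|\sum_\alpha z_\alpha c_\alpha(s)\Big\|,\quad1\le s\le J.
\]
Let $b_k=\varphi(\sigma_{k+1},\ldots,\sigma_{k+M})$, so that $W(0)=V(0)-b_0$. By \eqref{eq:terms} and the Cauchy--Schwarz inequality,
\[
\sum_{l=1}^M|\sigma_l(k)-\sigma_{k+l}|\le\sum_\alpha\sqrt{Mv_\alpha}\,|Z_\alpha(k)-z_\alpha|.
\]
Combine this with \eqref{eq:terms}, \eqref{eq:t1}, \eqref{eq:t2}, and Lemma~\ref{lem:rule}(i). With $\Delta_k=\sum_\alpha z_\alpha\Lambda_\alpha>0$, we obtain
\[
W(k)\le W(0)+(S_k-b_k+b_0)-\tfrac12\Delta_k+2\nu k+\Xi_k,
\]
where
\begin{align*}
\Xi_k=\sum_\alpha z_\alpha\Big[&\Lambda_\alpha|X_\alpha|+\rho_\alpha\\
&+R\sqrt{Mv_\alpha}\,\big(|X_\alpha|+\rho_\alpha+\Lambda_\alpha\big)\Big]\ge0.
\end{align*}
By \eqref{eq:Lam}, $\E\,\Xi_k\le\beta(2+3R\sqrt M)\Delta_k$. Markov's inequality and \eqref{eq:beta} show that $\Xi_k\le\Delta_k/4$ for all $k\le N$, except with probability at most $\eta$. By Lemma~\ref{lem:rule}(ii), $S_k\le b_k-b_0$ for all $k\le N$ with probability at least $\epsilon+3\eta$.

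Finally, $\Delta_k\ge kV(0)/\bar T\ge kW(0)/\bar T$. On the intersection of the two events,
\[
W(k)\le\Big(1-\frac k{4\bar T}\Big)W(0)+2\nu k\le8\nu\bar T
\]
for all $k\le N$, as required.

\section*{Appendix C. Proofs of Lemmas~\ref{lem:fir} and~\ref{lem:nec}}
\emph{Proof of Lemma~\ref{lem:fir}.} Choose $F$ for which the maximum in \eqref{eq:gamma} is at most $3\bar\gamma/2$, and put $A_F=A+BF$. The $h_i$ span $\R^n$, so $A_F^kD\to0$. Let $\alpha_1,\ldots,\alpha_{n'}$ be the eigenvalues, with multiplicity, of $A_F$ on the span of the columns of all the $A_F^kD$. Then $n'\le n$ and $|\alpha_j|<1$. The function $Y(z)=\sum_kz^kA_F^kD$ becomes a polynomial of degree less than $n'$ after multiplication by $\prod_j(1-\alpha_jz)$.

We cancel its poles with a polynomial whose maximum modulus barely exceeds its constant term. Such polynomials go back to Hal\'asz~\cite{Halasz83}, and an elementary version suffices here. Let $\kappa=\delta^2/(10n)$, $\rho=1-\kappa$, and $L=\lceil\kappa^{-2}\rceil$, so that $T=nL$. Define
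\[
\chi(z)=(1-z)\sum_{k=0}^{L-1}(\rho z)^k,\qquad f(z)=\prod_j\chi(\alpha_jz).
\]
For $|z|\le1$,
\[
|\chi(z)|\le\frac2{1+\rho}\,(1+\rho^L)\le(1+\kappa)^2.
\]
Hence $f$ is a real polynomial of degree at most $T$, with $f(0)=1$ and
\[
|f(z)|\le\exp(\delta^2/5)\le\min\{4/3,\sqrt{1+\delta^2}\}.
\]
The product $G=fY$ is a polynomial of degree less than $T$, and $(I-zA_F)G=fD$. Thus the coefficients of $G$ and $f$ satisfy \eqref{eq:fir} with $U_k=FG_k$. Parseval's identity gives $\sum_k\|G_k^\top h_i\|^2\le4\bar\gamma^2$ and $\sum_{k\ge1}f_k^2\le\delta^2$.

\emph{Proof of Lemma~\ref{lem:nec}.} Let $\K\subseteq\Q$ be the PCIS, and put $\mu=2\epsilon_0-1$. For each $x\in\K$, choose $u_x\perp\ker B$ such that
\[
\mathbb W_x=\{w\mid Ax+Bu_x+Dw\in\K\}
\]
has probability at least $\epsilon_0$. Condition $w$ on $\mathbb W_x\cap(-\mathbb W_x)$, which has probability at least $\mu$. The conditioned noise has mean zero. Its marginal in any unit direction has density at most $1/(\mu\sqrt{2\pi})$. A density bounded by $c$ has variance at least $1/(12c^2)$, so the covariance matrix is at least $(\mu^2/2)I$.

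Let $Z_x$ be the outer product of the vector $(x,u_x)$ with itself, and let $X_x$ be the second-moment matrix of the conditioned successor. The pair $(Z,X)=(Z_x,X_x)$ satisfies
\begin{equation}\label{eq:lmi}
Z\succeq0,\quad X\succeq[A\ B]\,Z\,[A\ B]^\top+\tfrac{\mu^2}2DD^\top.
\end{equation}
Moreover, $X_x$ lies in the closed convex hull $\mathcal X$ of $\{yy^\top\mid y\in\K\}$. The $u_x$ are bounded, because the mean successor $Ax+Bu_x$ lies in $\Q$. The closed convex hull of all these pairs is therefore compact. Its elements satisfy \eqref{eq:lmi} and $X\in\mathcal X$, and their upper-left blocks $Z_{11}$ range over all of $\mathcal X$.

We can thus choose a sequence of its elements in which each $Z_{11}$ equals the preceding $X$. A limit point of the running averages satisfies \eqref{eq:lmi} and $Z_{11}=X\in\mathcal X$. Set $F=Z_{21}X^\dagger$, where $\dagger$ denotes the pseudoinverse. The Schur complement gives
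\[
X\succeq(A+BF)X(A+BF)^\top+\tfrac{\mu^2}2DD^\top.
\]
Iterating this inequality and using $h_i^\top Xh_i\le1$ yields $\gamma^2\le2/\mu^2$.

\section*{Appendix D. Proof of Theorem~\ref{thm:robust}}
Put $z=\Phi^{-1}(1-\epsilon)\ge0$, $\mu=\E(g-z)_+<1$, and
\[
N_0=\lceil256(1+z)^2/\mu^2\rceil.
\]
The usual Gaussian tail estimates show that $\mu$ is of order $\epsilon/(1+z)$, so $N_0$ has the stated order. A PCIS remains one when the horizon is shortened, so we may take $N=N_0$.

\emph{One block.} Every barrier of level at least $\epsilon$ for a profile of length $N$ satisfies
\begin{equation}\label{eq:rise}
b_N-b_0\ge\mu\|\sigma\|_1-(1+z)\|\sigma\|.
\end{equation}
To see this, we use the running-maximum recursion familiar from queueing theory. Let $Y_k=S_k-b_k$ and $\bar Y_j=\max_{j\le k\le N}Y_k$. Then
\[
\bar Y_j-\bar Y_{j+1}=(Y_j-\bar Y_{j+1})_+.
\]
The variable $Y_j-\bar Y_{j+1}$ is nonnegative with probability $\pi_j\ge\Phi(-z)$. It is the sum of $-\sigma_{j+1}g_{j+1}$ and an independent variable. By the Neyman--Pearson lemma for a shift of $g_{j+1}$, it is at least $t\sigma_{j+1}$ with probability at least $\Phi(-z-t)$, for every $t\ge0$. Integrating over $t$ and summing over $j$ gives
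\[
\E(\bar Y_0-Y_N)\ge\mu\|\sigma\|_1.
\]
On the other hand, $\pi_0\ge\epsilon$ implies $b_k-b_0\ge-z\|\sigma\|$ for all $k$. Hence
\[
\bar Y_0-Y_N\le\max_k(S_k-S_N)+b_N-b_0+z\|\sigma\|.
\]
The maximum has mean at most $\|\sigma\|$, by embedding the reversed walk in Brownian motion. This proves \eqref{eq:rise}.

\emph{Spreading the profile.} Inequality \eqref{eq:rise} is useful only for spread-out profiles. We produce them by adding time shifts with random signs. Let $\K\subseteq\Q$ be the PCIS. Fix $q\in\R^n$, and put $h=h_\Q(q)$,
\[
a_k=D^\top(A^\top)^kq,\qquad\lambda_k=\Big(\sum_{s=0}^{N-1}\|a_{k+s}\|^2\Big)^{1/2}.
\]
Let $\Sigma=\sum_{l\ge0}\lambda_{lN}$, which is finite by stability.

From a point of $\K$, the variable $q^\top x_N$ is Gaussian with standard deviation $\lambda_0$, and it lies in $[-h,h]$ with probability at least $\epsilon$. Thus $\lambda_0\le h/\epsilon$. Lemma~\ref{lem:barrier} also gives
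\[
h_\K(\pm(A^\top)^sq)\le h+z\lambda_0,\quad0\le s<N.
\]
Let $p=\sum_{s=0}^{N-1}\varsigma_s(A^\top)^sq$, where the $\varsigma_s$ are independent uniform signs. Then $h_\K(p)\le Nh(1+z/\epsilon)$.

Apply Lemma~\ref{lem:barrier} to the vectors $(A^\top)^kp$. The entries of the profile, in reverse order, are $\sigma'_k=\|\sum_s\varsigma_sa_{k+s}\|$. Sum \eqref{eq:rise} over consecutive blocks. Since $h_\K((A^\top)^kp)\to0$,
\begin{equation}\label{eq:sum}
h_\K(p)\ge\mu\sum_{k\ge0}\sigma'_k-(1+z)\sum_{l\ge0}\tau_l,
\end{equation}
where $\tau_l^2=\sum_{k=lN}^{(l+1)N-1}(\sigma_k')^2$.

We have $\E(\sigma_k')^2=\lambda_k^2$ and $\E(\sigma_k')^4\le3\lambda_k^4$. Therefore
\[
\E\sigma_k'\ge\lambda_k/2,\qquad\E\tau_l\le\sqrt N(\lambda_{lN}+\lambda_{(l+1)N}).
\]
For $l\ge1$ and $0\le i<N$, we also have $\lambda_{lN}\le\lambda_{(l-1)N+i}+\lambda_{lN+i}$. Hence $\sum_k\lambda_k\ge N(\Sigma-\lambda_0)/2$. Taking expectations in \eqref{eq:sum} yields
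\[
Nh(1+z/\epsilon)\ge\tfrac14\mu N(\Sigma-\lambda_0)-2(1+z)\sqrt N\,\Sigma.
\]
By the choice of $N$, we have $2(1+z)\sqrt N\le\mu N/8$. It follows that $\Sigma\le10(1+z)h/(\mu\epsilon)$.

Set $r=\mu\epsilon/(10(1+z)\sqrt{N_0})$. Then, for every $q$,
\[
r\sum_{k\ge0}\|a_k\|\le r\sqrt N\,\Sigma\le h_\Q(q).
\]
The left side is the support function of the set $\{\sum_{k\ge0}A^kDw_k\mid\|w_k\|\le r\}$. This set is robustly invariant for $\|w\|\le r$, and the inequality shows that it lies in $\Q$.

\end{document}
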